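# Exact Penalization of Gaussian Quadratic Inequalities: A Sharp Threshold at 1.1539… Constraints per Variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exact penalty function for $N$ nonconvex quadratic inequalities in $n$ variables, with independent Gaussian (Kostlan) coefficients, as $n\to\infty$ and $N/n\to\alpha$. We prove a sharp transition at an explicit constant $\alpha_*=1.1539\ldots$. For $\alpha<\alpha_*$, with high probability, the constraint violation has no infeasible local minimizer and the feasible set is nonempty and connected. For normalized objectives that are maxima of at most a small multiple of $n$ smooth functions, a second-order penalty method then finds a feasible approximate KKT point from every starting point. Its iteration count is polynomial in $n$, the inverse accuracy and the radius of a level set of the objective. For $\alpha_*<\alpha\le 3/2$, with high probability, Slater's condition still holds, but there are exponentially many infeasible local minimizers and exponentially many feasible components.

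**Keywords** Nonconvex optimization · Nonsmooth optimization · Exact penalty functions · Random quadratic constraints · Phase transition

**Mathematics Subject Classification** 90C26 · 90C20 · 60D05

## 1 Introduction

Exact penalization replaces the constraints $F_i(x)\le0$ by the term $cF(x)_+$, where $F=\max_iF_i$. For convex problems, Slater's condition is enough to make this work inside a bundle method [1]. For nonconvex problems it is not. The function $F$ may have a local minimizer with $F>0$, and then a large penalty parameter does not force feasibility.

Yang, Pang, Ma and Shen [2] exclude such points by an augmented Slater condition. They regard the condition as strong and ask for a weaker one. They also run their method on random quadratic inequalities without checking it, and reach feasibility in all reported tests. Later complexity results such as [3,4] start from a feasible point. Generic constraint qualifications [5] describe feasible points only. Neither explains those experiments.

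This paper determines where infeasible local minimizers first appear in the Gaussian version of this test class. For $\alpha\ge1$, put
$$\Sigma(\alpha):=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)-\big(\alpha-\tfrac12\big)\log2 .$$
This function increases on $[1,3/2]$ and has one zero there, $\alpha_*=1.15394\ldots$. Suppose that $N/n\to\alpha$. With probability tending to one, the following hold.

- If $\alpha<\alpha_*$, there is no infeasible local minimizer of $F$, and the feasible set is nonempty and connected. For normalized max-type objectives with at most $\varepsilon(\alpha)n$ smooth pieces, a penalty parameter independent of $n$ suffices. If a level set of the objective has radius $R$, a feasible $\tau$-approximate KKT point is found from any starting point in $\mathrm{poly}(n,R,1/\tau)$ iterations (Theorem 4.1).
- If $\alpha_*<\alpha\le3/2$, the system is strictly feasible, but $F$ has at least $e^{n\Sigma(\alpha)-o(n)}$ infeasible local minimizers. The same lower bound holds for the number of feasible components (Theorem 5.1).

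The closest rigorous results that we know concern other regimes. Semidefinite relaxations of certain random quadratic programs are exact when $n$ is large compared with the number of constraints [6,7]. Planted quadratic equations have a benign least-squares landscape when they are sufficiently overdetermined [8]. Hessian descent approximately solves underdetermined random equations [9]. The topology of random arrangements is studied in [10]. For homogeneous linear inequalities, Wendel's theorem [11] places the feasibility threshold at $\alpha=2$. We know of no earlier sharp threshold for infeasible local minimizers, or for connectedness, of random quadratic inequalities.

The exponent $\Sigma$ has a simple origin. There are $\binom N{n+1}$ possible active sets. Each has about $2^{n/2}$ real solutions [12], and the multipliers and inactive constraints have the right signs with probability about $2^{-N}$, as in [11]. That about $n$ constraints must be active is known in the physics of jamming as isostaticity [13].

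We use first and second moments of critical points, following [14,15]. The first moment is replaced by a volume estimate that also excludes approximate solutions, and this gives the complexity bound. In the second moment we weight solutions so that all determinants cancel. The resulting moment ratio does not tend to one. We therefore finish with a zero–one law, which takes the place of small subgraph conditioning [16].

Section 2 describes the model, and Sect. 3 gives the algorithm. Sections 4 and 5 treat the two sides of the threshold. Section 6 states what remains open.

## 2 Definitions and Assumptions

The problem and its penalty function are
$$\min f(x)\quad\text{s.t.}\quad F(x):=\max_{i\le N}F_i(x)\le0,\qquad P(x;c):=f(x)+cF(x)_+ . \tag{1}$$
Throughout, $m:=n+1$, $\beta:=\alpha-1$, $\sigma=\sigma(x):=(1+|x|^2)^{1/2}$, and $n$ is sufficiently large.

### 2.1 Assumptions

**Assumption 2.1** The constraints are $F_i(x)=\langle x,A_ix\rangle+\sqrt2\langle B_i,x\rangle+C_i$. All entries of $A_i,B_i,C_i$ are independent standard normal variables, and $N/n\to\alpha\in(0,3/2]$.

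**Assumption 2.2** The objective is $f=\max_{j\le p}f_j$, where $|\nabla f_j(x)|\le\sigma(x)$, $\|\nabla^2f_j(x)\|\le1$, and $\nabla^2f_j$ is $1$-Lipschitz.

Assumption 2.1 is in force everywhere. Any maximum of $p$ quadratics satisfies Assumption 2.2 after multiplication by a positive constant.

### 2.2 Gaussian Matrices

Write $F_i(x)=\sigma^2\langle z,M_iz\rangle$, where $z=(1,x)/\sigma$ lies on the unit sphere $S^n\subset\mathbb R^m$. Coordinates are numbered from $0$, and $e_0$ is the first basis vector. The symmetric matrices $M_i$ are independent GOE matrices, with
$$\mathbb E\langle v,M_iw\rangle\langle v',M_iw'\rangle=\tfrac12\big(\langle v,v'\rangle\langle w,w'\rangle+\langle v,w'\rangle\langle w,v'\rangle\big). \tag{2}$$
Define
$$a_i(z):=\langle z,M_iz\rangle,\qquad \xi_i(z):=\sqrt2\,(M_iz-a_i(z)z),\qquad M(\lambda):=\sum_i\lambda_iM_i .$$
For fixed $z$, the variable $a_i$ is standard normal, $\xi_i$ is standard normal in $z^\perp$, and the compression of $M_i$ to $z^\perp$ is GOE. These three are independent. The matrix with rows $\xi_i$, $i\in I$, is denoted by $\Xi_I(z):z^\perp\to\mathbb R^I$.

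We use the following standard facts [17–19].

- If a set has standard Gaussian measure at least $1/2$, then the points at distance at least $d$ from it have measure at most $e^{-d^2/2}$.
- The semicircle and Marchenko–Pastur laws hold. The square Marchenko–Pastur law has logarithmic mean $-1$.
- For $k<n$, the least singular value of a standard Gaussian $k\times n$ matrix is below $\sqrt n-\sqrt k-d$ with probability at most $e^{-d^2/2}$. For $k=n$, it is below $d/\sqrt n$ with probability at most $d$.

A union bound over nets of constant mesh gives a constant $K\ge1$ such that, with probability at least $1-e^{-n}$,
$$\|M(\lambda)\|\le K\sqrt n\,|\lambda|\quad\text{for all }\lambda\in\mathbb R^N. \tag{3}$$
Under (3), the vector $a(z)$ and the matrix $\Xi_I(z)$, in operator norm, are $O(\sqrt n)$-Lipschitz in $z$.

*Remark 2.1* The condition of [2] requires $F(\tilde x)<-\eta_FD^2/2$ at some point of a level set of diameter $D$, with $\eta_F=\max_i\|A_i+A_i^\top\|$. Here $\eta_F$ has order $\sqrt n$, while (3) gives $F\ge N^{-1}\sum_iF_i\ge-K\sqrt{n/N}\,\sigma^2$. With high probability, that condition therefore fails whenever the level set contains the origin and $D\ge1$.

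## 3 The Method

### 3.1 Smoothing the Penalty Function

We use exponential smoothing [20]. For $\nu>0$ and $\iota\in\{0,1\}$, set
$$Q^\iota_\nu:=\nu\log\Big(\iota+\sum_ie^{F_i/\nu}\Big),\qquad f^\nu:=\nu\log\sum_je^{f_j/\nu},\qquad H:=f^\nu+cQ^1_\nu .$$
Then $P\le H\le P+\nu(p+cN)$. With the weights $w_i:=e^{F_i/\nu}/(\iota+\sum_le^{F_l/\nu})$, we have
$$\nabla Q^\iota_\nu=\sum_iw_i\nabla F_i,\qquad \nabla^2Q^\iota_\nu[v,v]\le\sum_iw_i\Big(\nabla^2F_i[v,v]+\frac{\langle\nabla F_i,v\rangle^2}{\nu}\Big). \tag{4}$$
The same formulas hold for $f^\nu$, whose weights we call $\theta_j$.

### 3.2 Algorithm

**Step 0 (Initialization)** Choose $x^0\in\mathbb R^n$ and $\tau\in(0,1)$. Set $c:=1$.

**Step 1 (Restart)** Set $x:=x^0$ and $\nu:=\tau/(c(N+n))$.

**Step 2 (Gradient direction)** If $|\nabla H(x)|>\tau$, set $d:=-\nabla H(x)/|\nabla H(x)|$ and go to Step 5.

**Step 3 (Stopping test)** If $F(x)<0$, stop.

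**Step 4 (Curvature direction or penalty update)** If $\nabla^2H(x)$ has an eigenvalue at most $-1$, let $d$ be a corresponding unit eigenvector with $\langle\nabla H(x),d\rangle\le0$. Otherwise double $c$ and go to Step 1.

**Step 5 (Line search)** Take the largest $\ell\in\{1,\frac12,\frac14,\dots\}$ with $H(x+\ell d)\le H(x)-\ell^2/4$. Set $x:=x+\ell d$ and go to Step 2.

The descent steps are the usual ones for functions with the strict saddle property [21]. Unlike the bundle method of [2], this method uses second derivatives of the pieces, because our analysis does not exclude infeasible saddle points.

## 4 Convergence Analysis

In this section, $\alpha<\alpha_*$.

### 4.1 Almost Stationary Points of the Violation

First we show that an almost stationary infeasible point cannot have close to $n$ almost active constraints, or more.

**Lemma 4.1** *There is $\varepsilon_0>0$ such that the following holds with probability at least $1-e^{-\varepsilon_0n}$. There are no $z\in S^n$, $t\ge-\varepsilon_0$, $\mu\in\mathbb R$, set $I$ with $|I|\ge(1-\varepsilon_0)n$, and unit vector $\lambda\in\mathbb R^I_+$ such that*
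$$a_i(z)\le t\ \ (i\le N),\qquad a_i(z)\ge t-\varepsilon_0\ \ (i\in I),\qquad |M(\lambda)z-\mu\sqrt n\,e_0|\le\varepsilon_0\sqrt n . \tag{5}$$

*Proof* The case $\alpha<1$ is trivial, so let $0\le\beta<0.154$. We choose small constants $\delta,\gamma,\varepsilon_0$ in this order, each sufficiently small in terms of the preceding ones. Write $U\lesssim V$ if $U\le e^{\chi(\delta)n}V$, where $\chi(\delta)\to0$ as $\delta\to0$. Let $k:=|I|$, and let $V_n$ be the volume of the unit ball of $\mathbb R^n$. Under (3), any solution of (5) has $|t|,|\mu|\le2K$.

*(a) The size of $I$.* Round $(z,t)$ to an $\varepsilon_0$-net with at most $(C/\varepsilon_0)^{n+2}$ points, where $C$ denotes absolute constants. At the net point, $|a_I-t\mathbf 1|\le C\varepsilon_0\sqrt n$. This event has probability at most $(C\varepsilon_0)^k$. A union bound over the net and the sets $I$ excludes $k>(1+\gamma)n$, outside an exponentially unlikely event. From now on, $|k/n-1|\le\gamma$.

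*(b) A determinant bound.* The function $\Xi\mapsto\log\det(\Xi^\top\Xi/n+\delta^2\mathrm{Id})$ is $\delta^{-1}$-Lipschitz in the Frobenius norm. For fixed $z$ and $I$, its median is at most $(-1+\chi(\delta))n$, by the Marchenko–Pastur law. It exceeds the median by $\delta n$ with probability at most $e^{-\delta^4n^2/2}$. Take a union bound over $I$ and over a net of mesh $1/n$ in $S^n$. Outside an exponentially unlikely event, for all $z$ and $I$, the matrix $\Xi=\Xi_I(z)$ satisfies
$$\det(\Xi^\top\Xi/n+\delta^2\mathrm{Id})\lesssim e^{-n},\qquad \det(\Xi\Xi^\top/n+\delta^2\mathrm{Id})\lesssim e^{-n}. \tag{6}$$
The second bound follows from the first, since the determinants differ by the factor $\delta^{2(k-n)}$.

*(c) One solution creates a large volume of approximate solutions.* Let $\Lambda$ be the $\delta$-neighborhood in $\mathbb R^I$ of the nonnegative unit vectors. For $(t,\mu)$ in a grid of mesh $\varepsilon_0$, let $W(I,t,\mu)$ be the set of $(z',\lambda')\in S^n\times\Lambda$ satisfying
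$$\begin{aligned}
\big|\mu z'_0-t|\lambda'|_1/\sqrt n\big|&\le\sqrt\delta,\\
|a_I(z')-t\mathbf 1|&\le(1+\delta)\delta^5\sqrt n,\\
|(a_{I^c}(z')-t\mathbf 1)_+|&\le\delta\sqrt n,\\
|\Xi_I(z')^\top\lambda'-\sqrt{2n}\,\mu(e_0-z'_0z')|&\le(1+\delta)\delta^2\sqrt n .
\end{aligned} \tag{7}$$

Suppose that (5) has a solution, and put $\Xi:=\Xi_I(z)$. Splitting the last condition of (5) along $z$ and $z^\perp$ gives
$$\mu z_0=t|\lambda|_1/\sqrt n+O(\varepsilon_0),\qquad \Xi^\top\lambda=\sqrt{2n}\,\mu(e_0-z_0z)+O(\varepsilon_0\sqrt n).$$
Take $v\in z^\perp$ and $w\in\mathbb R^I$ in the ellipsoids
$$2(|\Xi v|^2+\delta^2n|v|^2)\le\delta^{10}n,\qquad |\Xi^\top w|^2+\delta^2n|w|^2\le\delta^4n .$$
Then $|v|\le\delta^4$ and $|w|\le\delta$. Set $z':=\sqrt{1-|v|^2}\,z+v$ and $\lambda':=\lambda+w$. By (3),
$$a_I(z')=a_I(z)+\sqrt2\,\Xi v+O(\delta^8\sqrt n),\qquad \Xi_I(z')^\top\lambda'=\Xi^\top\lambda+\Xi^\top w+O(\delta^4\sqrt n),$$
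and $|a(z')-a(z)|=O(\delta^4\sqrt n)$. Hence $(z',\lambda')$ satisfies (7) at the nearest grid point. The map $v\mapsto z'$ does not decrease volume, so (6) gives
$$\operatorname{vol}W\gtrsim V_n^2\,\delta^{7n}e^n2^{-n/2}. \tag{8}$$

*(d) The expected volume.* Fix $(z',\lambda')$. The last three events in (7) are independent. Bounding the Gaussian densities on the two balls shows that the second and fourth events have probabilities
$$\lesssim(\delta^5\sqrt e)^ne^{-nt^2/2}\qquad\text{and}\qquad\lesssim(\delta^2\sqrt e)^ne^{-n\mu^2(1-z_0'^2)} .$$
In the third event, at most $\delta n$ coordinates exceed $t+\sqrt\delta$. Let $\Phi$ be the normal distribution function. The probability of this event is
$$\lesssim\Phi(t_+)^{\beta n}\le2^{-\beta n}e^{nt_+/8},$$
because $\log(2\Phi(t_+))\le\sqrt{2/\pi}\,t_+$ and $\beta\sqrt{2/\pi}<1/8$.

The area measure of $S^n$ has a marginal density in $z_0'$ that is $\lesssim V_ne^{-nz_0'^2/2}$. Thus it remains to integrate $e^{ng}$ over $z_0'$ and $\Lambda$, subject to the first condition of (7), where
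$$g:=t_+/8-t^2/2-\mu^2(1-z_0'^2)-z_0'^2/2\le1/128 .$$
The part of $\Lambda$ with $|\lambda'|_1\le\sqrt n/4$ has volume at most $(\sqrt n/2)^k/k!\lesssim3^{-n}V_n$. Its contribution is therefore $\lesssim2^{-n}V_n$.

On the remaining part, $g\le\sqrt\delta$. This is clear unless $0\le t\le1/4$. In that case (7) gives $t/4-\sqrt\delta\le|\mu z_0'|\le0.4$, and so
$$\mu^2(1-z_0'^2)+z_0'^2/2\ge\sqrt2\,|\mu z_0'|-(\mu z_0')^2\ge t/4-\sqrt\delta .$$
On $\Lambda$ we have $|\lambda'|\le1+\delta$ and $|\lambda'_-|\le\delta$. Consequently,
$$\operatorname{vol}\Lambda\le e^{k((1+\delta)^2+\delta)/2}\int_{\mathbb R^k}e^{-k|y|^2/2-k|y_-|^2/(2\delta)}\,dy\lesssim2^{-n}V_n .$$
Altogether, $\mathbb E\operatorname{vol}W\lesssim V_n^2\delta^{7n}e^n2^{-\alpha n}$.

By Markov's inequality, (8) has probability $\lesssim2^{n/2-\alpha n}$. Summing over $I$ and the finite grid gives a bound $\lesssim e^{n\Sigma(\alpha)}$. Since $\Sigma(\alpha)<0$, this is exponentially small for small $\delta$. □

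When fewer constraints are almost active, there are many directions of negative curvature.

**Lemma 4.2** *For each $\gamma\in(0,1)$ there is $\varepsilon_1>0$ such that the following holds with probability at least $1-2e^{-n}$. Let $z\in S^n$, $|I|\le(1-\gamma)n$ and $|\lambda|=1$. Every subspace $V\subset\ker\Xi_I(z)$ with $\dim V\ge n-|I|-\gamma n/20$ contains a unit vector $v$ with $\langle v,M(\lambda)v\rangle\le-\varepsilon_1\sqrt n$.*

*Proof* First fix $(\bar z,I,\bar\lambda)$. Let $U\subset\bar z^\perp$ be spanned by the eigenvectors of $\Xi_I(\bar z)^\top\Xi_I(\bar z)$ with eigenvalue below $1$. Then $\dim U\ge\gamma n$.

With probability at least $1/2$, all $|I|$ singular values of $\Xi_I(\bar z)$ exceed $\gamma\sqrt n/4$. Moving $\gamma n/20$ of them below $1$ requires a perturbation of Frobenius norm $\Omega(n)$. By concentration, $\dim U\le n-|I|+\gamma n/20$ with probability $1-e^{-\Omega(n^2)}$.

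Given $\Xi_I(\bar z)$, the compression of $M(\bar\lambda)$ to $U$ is GOE. For small $\varepsilon_1$, with probability at least $1/2$, a third of its eigenvalues lie below $-3\varepsilon_1\sqrt n$. By the same argument, with probability $1-e^{-\Omega(n^2)}$, a quarter of them lie below $-2\varepsilon_1\sqrt n$. Let $U_-$ be the span of the corresponding eigenvectors.

Both conclusions hold simultaneously for all $I$ and all $(\bar z,\bar\lambda)$ in a net of mesh $1/n$, since there are $e^{O(n\log n)}$ choices. Assume also (3), and round $(z,\lambda)$ to this net. Each unit $v\in V$ has $|\langle v,\bar z\rangle|\le1/n$ and $|\Xi_I(\bar z)v|=O(n^{-1/2})$. Hence $\operatorname{dist}(v,U)=O(n^{-1/2})$.

The projection of $V$ into $U$ is therefore injective, and its image has codimension at most $\gamma n/10$. This image meets $U_-$ nontrivially. The corresponding unit vector $v\in V$ satisfies $\langle v,M(\lambda)v\rangle\le-2\varepsilon_1\sqrt n+O(1)$. □

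**Proposition 4.1** *There is $\varepsilon=\varepsilon(\alpha)\in(0,1)$ such that, with probability at least $1-e^{-\varepsilon n}$, both (3) and the following statement hold. Let $0<\nu\le1/n$. Suppose that either $\iota=0$ and $F(x)\ge-\varepsilon\sigma^2$, or $\iota=1$ and $F(x)\ge0$. Then at least one of the following holds:*

(1) *$|\nabla Q^\iota_\nu(x)|\ge\varepsilon\sigma/4$;*

(2) *every subspace of codimension at most $\varepsilon n$ contains a unit vector $v$ with $\nabla^2Q^\iota_\nu(x)[v,v]\le-\varepsilon/4$.*

*Proof* Apply Lemma 4.2 with $\gamma=\varepsilon_0$, and put $\varepsilon:=\min\{\varepsilon_0/40,\varepsilon_1\}$. Let $I:=\{i:F_i(x)\ge F(x)-\varepsilon\sigma^2\}$. For $i\notin I$ we have $w_i\le e^{-\varepsilon\sigma^2/\nu}$. Since $\sigma^2/\nu\ge n$, (3) gives
$$\sum_{i\notin I}w_i\big(1+|\nabla F_i|/\sigma+\|\nabla^2F_i\|+|\nabla F_i|^2/\nu\big)\le\varepsilon/12 . \tag{9}$$
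The total weight is at least $1/2$, so $\sum_{i\in I}w_i\ge1/3$. Let $\bar w$ be the probability vector proportional to $w_I$. If $|\sum\bar w_i\nabla F_i|\ge\varepsilon\sigma$, then alternative (1) follows from (9).

Otherwise put $\lambda:=\bar w/|\bar w|$ and $t:=F(x)/\sigma^2$. The last $n$ coordinates of $M(\lambda)z$ form the vector $\sum\bar w_i\nabla F_i/(2\sigma|\bar w|)$, whose norm is at most $\varepsilon\sqrt N/2$. Thus (5) holds for some $\mu$, and Lemma 4.1 gives $|I|<(1-\varepsilon_0)n$.

Intersect the given subspace with the orthogonal complements of $x$ and of $\nabla F_i(x)$, $i\in I$. Under $v\mapsto(0,v)$, the intersection satisfies the hypotheses of Lemma 4.2. It therefore contains a unit vector $v$ with
$$\sum_i\bar w_i\nabla^2F_i[v,v]\le-2\varepsilon_1\sqrt{n/N}\le-\varepsilon .$$
Now (4) and (9) give alternative (2). □

### 4.2 Feasibility and Optimality

**Theorem 4.1** *Let Assumption 2.1 hold with $\alpha<\alpha_*$. There is $\varepsilon=\varepsilon(\alpha)>0$ such that, for large $n$, the following hold with probability at least $1-e^{-\varepsilon n}$. They hold simultaneously for all $f$ satisfying Assumption 2.2 with $p\le\varepsilon n$.*

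(1) *The function $F$ has no local minimizer with $F\ge0$. Strictly feasible points exist, and the feasible set is connected.*

(2) *For $c\ge8/\varepsilon$, every local minimizer of $P(\cdot\,;c)$ is feasible, and is a local solution and a KKT point of problem (1).*

(3) *Let $x^0$ be arbitrary, and suppose that $\{f\le P(x^0;16/\varepsilon)+1\}$ lies in the ball $|x|\le R$, with $R\ge1$. Then the algorithm keeps $c\le16/\varepsilon$ and stops after a number of iterations polynomial in $n$, $R$ and $1/\tau$. With $\lambda_i:=cw_i$, its output satisfies $F(x)<0$ and*
$$\Big|\sum_j\theta_j\nabla f_j(x)+\sum_i\lambda_i\nabla F_i(x)\Big|\le\tau,\qquad \sum_j\theta_j\big(f(x)-f_j(x)\big)+\sum_i\lambda_i|F_i(x)|\le\tau .$$

*Proof* We work on the event of Proposition 4.1.

For (1), suppose that $\bar x$ is a local minimizer with $F(\bar x)\ge0$. Minimize $Q^0_\nu+|\cdot-\bar x|^4$ over a small closed ball around $\bar x$. As $\nu\to0$, the minimizers tend to $\bar x$. Their first- and second-order optimality conditions contradict Proposition 4.1. It follows also that the feasible set is the closure of $\{F<0\}$.

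Next, consider the coercive function
$$E_\nu(x):=Q^0_\nu(x)+\nu\sigma^4+\langle b,x\rangle\ge F(x).$$
By Sard's theorem, we can choose $|b|\le\nu$ so that $E_\nu$ is a Morse function. In this paragraph the data are fixed and $\nu\to0$. Let $x$ be a critical point with $E_\nu(x)\ge-\nu$. We have $\langle x,\nabla F_i\rangle=2F_i+O(\sigma)$ and $\sum w_iF_i\ge Q_\nu^0-\nu\log N$. Hence $\langle x,\nabla E_\nu(x)\rangle=0$ implies
$$4\nu\sigma^2|x|^2\le2\nu\sigma^4+O(\sigma).$$
Thus $\nu\sigma^3=O(1)$, and $\nu\sigma^2\to0$ uniformly over these critical points. Consequently $F(x)\ge-o(1)\sigma^2$, $|\nabla Q^0_\nu(x)|=o(1)\sigma$, and the Hessian of $\nu\sigma^4$ is $o(1)$. By Proposition 4.1, $\nabla^2E_\nu(x)$ has a negative direction in every hyperplane. Its index is therefore at least two.

Choose a regular value $y\in(-\nu,0)$. Up to homotopy, $\mathbb R^n$ arises from $\{E_\nu\le y\}$ by attaching one cell for each critical point above $y$, of dimension equal to its index [22, §3]. Cells of dimension at least two neither create nor join components. So $\{E_\nu\le y\}$ is nonempty and connected. This set lies in $\{F<0\}$, and for small $\nu$ it contains any two given points of $\{F<0\}$. This proves (1).

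For (2), note that $|\nabla f^\nu|\le\sigma$. Also, $\nabla^2f^\nu[v,v]\le1$ for unit vectors $v$ orthogonal to all $\nabla f_j(x)$. For $c\ge8/\varepsilon$, $\nu\le1/n$ and $F(x)\ge0$, Proposition 4.1 therefore gives
$$|\nabla H(x)|\ge1\quad\text{or}\quad\lambda_{\min}(\nabla^2H(x))\le-1. \tag{10}$$
The first argument in the proof of (1), applied to $H$, now excludes infeasible local minimizers of $P$. A feasible local minimizer of $P$ is a local solution, and $0\in\partial f+c\,\partial F_+$ gives the KKT conditions.

For (3), alternative (10) shows that $c$ is never doubled once $c\ge8/\varepsilon$. For fixed $c$, the function $H$ decreases and $f\le H\le P+1$. All iterates thus lie in the ball of radius $R$.

On the ball of radius $R+1$, the gradient and Hessian of $H$ have a Lipschitz constant $L\ge1$ that is polynomial in $n,R,1/\tau$. Taylor's formula shows that every $\ell\le\tau/L$ passes the test in Step 5. Each iteration therefore lowers $H$ by at least $\tau^2/(16L^2)$. The oscillation of $H$ on the ball is $O(c\sqrt nR^2)$, which gives the iteration bound.

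At termination, the first inequality in (3) of the theorem is $|\nabla H(x)|\le\tau$. Moreover, $\theta_j\le e^{-(f-f_j)/\nu}$ and $w_i\le e^{-|F_i|/\nu}$. The second sum is therefore at most $\nu(p+cN)\le\tau$. □

## 5 Failure Above the Threshold

**Theorem 5.1** *Let Assumption 2.1 hold with $\alpha_*<\alpha\le3/2$. With probability tending to one, the following hold.*

(1) *Strictly feasible points exist, and the feasible set has at least $e^{n\Sigma(\alpha)-o(n)}$ bounded components.*

(2) *The function $F$ has at least $e^{n\Sigma(\alpha)-o(n)}$ local minimizers $\bar x$ with $F(\bar x)\ge n^{-12}$ that are sharp: for some $\kappa>0$, $F(x)\ge F(\bar x)+\kappa|x-\bar x|$ near $\bar x$.*

*In particular, for every locally Lipschitz $f$, each point in (2) is an infeasible strict local minimizer of $P(\cdot\,;c)$ for all sufficiently large $c$.*

### 5.1 A Weighted Count

Let $\mathcal T$ be either $[n^{-12},2n^{-12}]$ or its negative. The argument is the same in both cases. Let $\mathcal M$ be the set of $\omega=(I,z,t,\lambda)$ with $|I|=m$, $z\in S^n$, $t\in\mathcal T$, and $\lambda\in\mathbb R^I$ a positive unit vector. We call $\omega$ a *solution* if
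$$\Psi(\omega):=\big(a_I(z)-t\mathbf 1,\ \Xi_I(z)^\top\lambda\big)=0,\qquad a_i(z)<0\quad(i\notin I).$$
The system $\Psi=0$ has $2n+1$ equations and $2n+1$ unknowns. Its derivative is block triangular. At a solution, the absolute value of its determinant is
$$J=2^{n/2}|\lambda|_1\det(\Xi_I^\top\Xi_I).$$

We use the Kac–Rice formula in the following form, which is a case of the coarea formula [23, §17.3]. Let a smooth square system $\Psi$ depend affinely on finitely many Gaussian coefficients, and let $\Psi(\omega)$ have a density $\pi_\omega$ for each $\omega$. Then, for measurable $g\ge0$,
$$\mathbb E\sum_{\Psi(\omega)=0,\ J>0}\frac gJ=\int\pi_\omega(0)\,\mathbb E\big[g\mathbf 1_{J>0}\mid\Psi(\omega)=0\big]\,d\omega . \tag{11}$$

A solution is called *good* if
$$\begin{gathered}\max_i\|M_i\|\le n,\qquad \max_{i\notin I}a_i\le-n^{-2},\qquad \min_{i\in I}\lambda_i\ge n^{-2},\qquad |z_0|\ge n^{-1},\\ s_{\min}(\Xi_I)\ge n^{-1},\qquad \det(\Xi_I^\top\Xi_I)\ge n!\,e^{-\sqrt n}.\end{gathered}$$
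Put $\pi_0:=(2\pi)^{-(m+n)/2}2^{-(N-m)}$. Give each solution with $J>0$ the weight $(\pi_0J\operatorname{vol}\mathcal M)^{-1}$. Let $\tilde Z$ be the total weight, and $Z$ the total weight of the good solutions.

**Lemma 5.1** *We have $\mathbb E\tilde Z\to1$ and $\mathbb EZ\to1$. Each good solution has weight at most $e^{-n\Sigma(\alpha)+o(n)}$, and it satisfies*
$$\max_ia_i\big(\sqrt{1-|v|^2}\,z+v\big)\ge t+n^{-5}|v|\qquad(v\perp z,\ |v|\le n^{-6}). \tag{12}$$

*Proof* Let $\omega$ be uniform in $\mathcal M$. By (11), $\mathbb E\tilde Z=\mathbb Ee^{-mt^2/2}\to1$. Likewise, $\mathbb EZ$ is, up to $o(1)$, the probability that $\omega$ is good when the data are conditioned to make it a solution.

Under this conditioning, $\Xi_I:z^\perp\to\lambda^\perp$ is a standard Gaussian $n\times n$ matrix, and the variables $-a_i$, $i\notin I$, are half-normal. The determinant $\det(\Xi_I^\top\Xi_I)$ is a product of independent variables $\chi^2_1,\dots,\chi^2_n$. Its logarithm has mean $\log n!-O(\log n)$ and variance $O(\log n)$. Together with Sect. 2.2, this shows that each of the six conditions holds with probability $1-o(1)$.

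We have $\operatorname{vol}\mathcal M=\binom Nm2^{-m}n^{-12}(\operatorname{vol}S^n)^2$. For a good solution, Stirling's formula gives
$$\pi_0J\operatorname{vol}\mathcal M\ge\binom Nm2^{n/2-N}e^{-o(n)}=e^{n\Sigma(\alpha)-o(n)}.$$

Finally, let $y:=\max_{i\in I}\langle\xi_i,v\rangle$. From $\sum\lambda_i\xi_i=0$ we get $|\langle\xi_i,v\rangle|\le n^2\sqrt m\,y$ for $i\in I$. Thus $|v|/n\le|\Xi_Iv|\le n^2my$. The left side of (12) is at least $t+y-(n+1)|v|^2$, and (12) follows. □

At a good solution, $\max_ia_i(z)=t$. By (12), two good solutions therefore either agree up to the sign of $z$, or satisfy
$$1-\langle z,z'\rangle^2\ge n^{-12}. \tag{13}$$

### 5.2 The Second Moment

Let $M'$ be a copy of the data whose entries have correlation $\rho\in[0,1]$ with those of $M$. Take independent uniform $\omega,\omega'\in\mathcal M$, and put
$$r:=\langle z,z'\rangle,\qquad s:=r^2,\qquad u:=\langle\lambda,\lambda'\rangle,\qquad k:=|I\setminus I'| .$$
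The variable $r$ is independent of $(u,k)$ and has density at most $\sqrt n(1-s)^{(n-2)/2}$.

Consider the joint density at zero of the two systems, for $(M,\omega)$ and $(M',\omega')$. Multiply it by the conditional probability of both sets of inequalities, and divide by $\pi_0^2$. Call the result $R_\rho$. By (11), (13) and Lemma 5.1,
$$\mathbb E\tilde Z(M)\tilde Z(M')=\mathbb ER_\rho\quad(\rho<1),\qquad \mathbb EZ^2\le\mathbb E\big[R_1;\ 1-s\ge n^{-12}\big]+o(1). \tag{14}$$
For $\rho=1$, pairs with $s<1$ and $\lambda=\lambda'$ can be ignored. By the covariances below, they would satisfy $4n$ nondegenerate Gaussian equations in $3n+2$ unknowns, so almost surely there are none.

To compute $R_\rho$, write $z'=rz+\sqrt{1-s}\,e$ and $z=rz'+\sqrt{1-s}\,e'$. Put $b_i:=\langle\xi_i,e\rangle$ and $b_i':=\langle\xi'_i,e'\rangle$. Formula (2) gives
$$\mathbb Ea_ia_i'=\rho s,\qquad \mathbb Ea_ib_i'=\mathbb Ea_i'b_i=q:=\rho r\sqrt{2(1-s)},\qquad \mathbb Eb_ib_i'=\rho(1-2s).$$
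The other $n-1$ components of $\xi_i$ and $\xi_i'$ are independent of these variables and have correlation $\rho r$.

Two standard normal variables with correlation $y$ are both negative with probability $h(y)/4$, where $h(y):=1+\frac2\pi\arcsin y$. Since $|t|,|t'|\le2n^{-12}$, we obtain, uniformly for $1-\rho s\ge n^{-12}$,
$$R_\rho=(1+o(1))\,(1-\rho^2su^2)^{-\frac{n-1}2}\,(1-\rho^2s^2)^{-\frac{m-k}2}\,h(\rho s)^{N-m-k}\,G_\rho . \tag{15}$$
Here $G_\rho/(2\pi)$ is the density at zero of $(\sum\lambda_ib_i,\sum\lambda_i'b_i')$ given all $a_i,a_i'$, averaged over the conditioned law of these values. Given the values, this pair is Gaussian, with
$$\text{variances }1-\frac{q^2}{1-\rho^2s^2},\qquad\text{covariance }u\Big(\rho(1-2s)+\frac{q^2\rho s}{1-\rho^2s^2}\Big).$$
Its first mean is $q(1-\rho^2s^2)^{-1}\sum_{i\in I}\lambda_i(a_i'-\rho st)$, and the second is symmetric. In particular,
$$G_1\le\frac{1+s}{(1-s)\sqrt{1-u^2}},\qquad R_\rho\le2e^{ns/10}\quad(\rho\le1/10). \tag{16}$$

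**Lemma 5.2** *Put $y:=2\rho/(\pi\alpha)$ and*
$$C(\rho):=(1-y)^{-1}\big((1+y)^2-2\beta^2y\big)^{-1/2}.$$
*Then $\mathbb EZ(M)Z(M')\to C(\rho)$ for $0<\rho<1/10$, and $\limsup\mathbb EZ^2\le C(1)$.*

*Proof* *(a) The local limit.* The variable $\sqrt n\,r$ converges in law to a standard normal variable $\zeta$. By the law of large numbers, $k/n\to\beta/\alpha$ and $u\to2/(\pi\alpha)$. Under the conditioned law of the values, $n^{-1/2}\sum_{i\in I}\lambda_ia_i'\to-2\beta/(\pi\alpha)$.

Both conditional means thus tend to $-\sqrt2\beta y\zeta$. The variances tend to $1$, and the covariance tends to $y$. For each fixed $\rho\le1$, it follows that $R_\rho$ converges in law to
$$(1-y^2)^{-1/2}\exp\Big\{\zeta^2\Big(\frac{y^2}2+\beta^2y-\frac{2\beta^2y^2}{1+y}\Big)\Big\}.$$
The mean of this variable is $C(\rho)$.

*(b) Small $\rho$.* For $\rho\le1/10$, (16) gives uniform integrability, so $\mathbb ER_\rho\to C(\rho)$. Let $U_\rho$ be the Gaussian noise operator. Then $\mathbb ER_\rho=\|U_{\sqrt\rho}\tilde Z\|_2^2$.

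Hypercontractivity states that $\|U_\rho g\|_{1+\rho^{-2}}\le\|g\|_2$ [24, Chap. 5]. For $\rho<1/10$, the function $U_{\sqrt\rho}(\tilde Z-Z)$ is therefore bounded in some $L^l$ with $l>2$. It tends to zero in $L^1$ by Lemma 5.1, hence also in $L^2$. This proves the first assertion.

*(c) The case $\rho=1$, with small $s$.* Assume (13). We may discard the region $1-u^2<e^{-\sqrt n}$. Indeed, $\lambda$ has density at most $2^m$ relative to the uniform law on its sphere. The integral of $(1-u^2)^{-1/2}$ over that region is thus $e^{-\Omega(n^{3/2})}$, whereas the other factors of $R_1$ are $n^{O(n)}$. Outside the region, $G_1\le e^{o(n)}$.

Let $s\le s_0$, where $s_0$ is a small constant. By Chernoff bounds, the conditions $u^2\le1/2$ and $N-m-k\le n/4$ hold outside an exponentially unlikely event. On that exceptional event, $R_1\le e^{2ns_0+o(n)}$, so it contributes $o(1)$ if $s_0$ is small. When the conditions hold, (15) gives
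$$R_1\le O(1)\exp\Big\{ns\Big(\frac14+\frac1{2\pi}+O(s_0)\Big)\Big\}\le O(1)\,e^{0.45ns}.$$
This bound is uniformly integrable. By (a), the region $s\le s_0$ contributes $C(1)+o(1)$.

*(d) The case $\rho=1$, with $s>s_0$.* Put $X:=\sqrt{1-s^2}$. The product of $R_1$ and the density of $r$ is at most
$$e^{o(n)}\big[(1+s)(1-su^2)\big]^{-n/2}X^kh(s)^{N-m-k}. \tag{17}$$
The law of $k$ is $\binom mk\binom{N-m}k/\binom Nm$. For nonnegative $c_1,c_2,h_1,h_2$, the binomial theorem therefore gives
$$\mathbb E\big[(c_1c_2)^kh_1^{m-k}h_2^{N-m-k}\big]\le\binom Nm^{-1}(h_1+c_1)^m(h_2+c_2)^{N-m}. \tag{18}$$

First suppose that $u^2\le(3+2s)/(5+5s)$. Then $(1+s)(1-su^2)\ge1+\frac25s(1-s)$. Apply (18) with $c_1=\beta X$ and $c_2=1/\beta$. The exponential rate of the contribution of (17) is at most
$$-\frac12\log\Big(1+\frac25s(1-s)\Big)+\log\frac{1+\beta X}{\alpha}+\beta\log\frac{1+\beta h(s)}{\alpha}.$$
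The first term is at most $-\frac2{11}s(1-s)$. We also have $\beta^2/\alpha\le1/6$, $h(s)\le1+s$ and $1-X\ge s^2/2+s^4/8$. Since $\beta\le1/2$, the rate is at most
$$\frac{\beta^2}\alpha s^2-\frac\beta\alpha(1-X)\le-\frac{\beta s_0^4}{8\alpha}<0 .$$

For larger $u$ we need a tail bound. Fix $u_0\in(0,1)$ with $Y^2:=1-u_0^2\ge e^{-\sqrt n}$. Write $\lambda=g/|g|$ and $\lambda'=g'/|g'|$, where $g,g'$ have independent half-normal entries on $I,I'$. Integration in each coordinate gives
$$\mathbb E\Big[\exp\Big\{\frac{u_0}{Y^2}\Big(\langle g,g'\rangle-\frac{u_0}2(|g|^2+|g'|^2)\Big)\Big\}\ \Big|\ k\Big]=Y^{m+k}h(u_0)^{m-k}.$$
The norms $|g|,|g'|$ are independent of $u$. They are independent and identically distributed with bounded variance, so they differ by at most $Y$ with probability $\Omega(Y)$. If this happens and $u\ge u_0$, the exponent above is at least $-1/2$. Hence
$$\mathbb P(u\ge u_0\mid k)\le e^{o(n)}Y^{m+k}h(u_0)^{m-k}. \tag{19}$$

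Divide the range $u^2\ge(3+2s)/(5+5s)$ into intervals of length at most $n^{-14}$. On each of them, (17) varies by a factor $1+o(1)$. Apply (19) at the left endpoint $u_0$. Then apply (18) with $c_1=\sqrt{\beta XY}$ and $c_2=\sqrt{XY/\beta}$, using $h(u_0)\le2(1-Y/\pi)$ and $h(s)\le2(1-X/\pi)$. The resulting exponential rate is at most
$$-\Sigma(\alpha)-\tfrac12\log D+T(\beta), \tag{20}$$
where
$$D:=\frac{(1+s)(1-su_0^2)}{2Y^2},\qquad T(\beta):=\sqrt{\beta XY}-\frac{Y+\beta X}{\pi}.$$
Appendix A shows that (20) is at most $-0.3\,\Sigma(\alpha)<0$. There are polynomially many intervals, so the region $s>s_0$ contributes $o(1)$. The second assertion now follows from (14). □

### 5.3 A Zero–One Law

Since $C(1)>1$, the second moment inequality alone gives only a positive probability that $Z>0$. The next lemma raises this probability to $1-o(1)$.

**Lemma 5.3** *Let $Z_n\ge0$ be functions of standard Gaussian vectors, with $\mathbb EZ_n\to1$. Let $C$ be holomorphic in a disc about $0$ of radius greater than one. Suppose that $\mathbb E[Z_nU_\rho Z_n]\to C(\rho)$ for all small $\rho>0$, and that $\limsup\mathbb EZ_n^2\le C(1)$. Then $\mathbb P(Z_n\ge1/n)\to1$.*

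*Proof* Let $W_n(d)$ be the squared norm of the degree-$d$ Hermite component of $Z_n$. Then $\mathbb E[Z_nU_\rho Z_n]=\sum_dW_n(d)\rho^d$. By Vitali's theorem, $W_n(d)$ converges to the $d$th Taylor coefficient of $C$.

Choose $L>1$ with $L^2$ inside the disc. Let $d_n\to\infty$ so slowly that $\sum_{d\le d_n}W_n(d)L^{2d}$ stays bounded and $\sum_{d\le d_n}W_n(d)\to C(1)$. The Hermite truncation $\bar Z_n$ at degree $d_n$ then satisfies $\|Z_n-\bar Z_n\|_2\to0$.

For independent standard Gaussian vectors $g,g'$, define the trigonometric polynomial
$$\varphi_n(\vartheta):=\bar Z_n(g\cos\vartheta+g'\sin\vartheta).$$
It satisfies $\mathbb E\varphi_n(\vartheta)\varphi_n(\vartheta')=\sum_{d\le d_n}W_n(d)\cos^d(\vartheta-\vartheta')$. Its $j$th Fourier coefficient therefore has second moment $O(L^{-2|j|})$. By Montel's theorem, the laws of $\varphi_n$ are tight in the space of holomorphic functions on a strip around the real axis.

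Let $\varphi$ be a subsequential limit. All variables $\varphi(\vartheta)$, for real $\vartheta$, have the same law, which is the corresponding limit law of $Z_n$. This law has mean one. Moreover, $\varphi(0)$ and $\varphi(\pi/2)$ are independent.

A nonzero holomorphic function has finitely many zeros in $[0,2\pi]$. Averaging over $\vartheta$ thus gives
$$p_0:=\mathbb P(\varphi(0)=0)=\mathbb P(\varphi\equiv0).$$
Independence implies $p_0\le p_0^2$, and the mean excludes $p_0=1$. Hence $p_0=0$. No limit law of $Z_n$ has an atom at zero, which proves the lemma. □

*Proof of Theorem 5.1* The zeros of $(1+y)^2-2\beta^2y$ have modulus one. So $C$ is holomorphic for $|\rho|<\pi\alpha/2$. By Lemmas 5.1–5.3, with probability tending to one, $Z\ge1/n$ for both choices of $\mathcal T$. For each choice there are then at least $e^{n\Sigma(\alpha)-o(n)}$ good solutions. Each determines a point $\bar x=(z_1,\dots,z_n)/z_0$, and each such point arises from exactly two of them.

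If $t<0$, then $\bar x$ is strictly feasible. By (12), $\max_ia_i>0$ on the boundary $|v|=n^{-6}$ of the cap around $z$. The cap avoids the equator $\{z_0=0\}$. The feasible component of $\bar x$ is therefore bounded. By (13), distinct points give distinct components.

If $t>0$, then $F(\bar x)=t/z_0^2\ge n^{-12}$. A point $z'$ of the cap has $z_0'^2\le z_0^2(1+3n^2|v|)$. By (12), the corresponding point $x'$ satisfies
$$F(x')\ge F(\bar x)\,\frac{1+n^7|v|/2}{1+3n^2|v|}.$$
Hence $\bar x$ is a sharp local minimizer of $F$. It is a strict local minimizer of $P(\cdot\,;c)$ as soon as $c\kappa$ exceeds a local Lipschitz constant of $f$. □

## 6 Conclusions

For Gaussian quadratic inequalities, infeasible local minimizers first appear at $\alpha_*n$ constraints. The feasible set becomes disconnected at the same ratio. Below it, for the objectives of Theorem 4.1, a penalty method with automatic parameter updates succeeds from every starting point, without the augmented Slater condition of [2].

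Several questions remain open. Our proofs use Gaussian coefficients, whereas the experiments in [2] use uniform ones. We make no claim for $\alpha>3/2$. The minimizers constructed in Theorem 5.1 have small violation, and we do not show that a typical starting point is attracted to them. Finally, it would be useful to know whether a randomly perturbed bundle method has the guarantee of Theorem 4.1 without using second derivatives.

## 7 Appendix A

We prove that (20) is at most $-0.3\,\Sigma(\alpha)$ when $u_0^2\ge(3+2s)/(5+5s)$. Put $v:=X/Y$ and $\beta_*:=\alpha_*-1\in(0.15,0.154)$.

In this range, $Y^2\le(2+3s)/(5+5s)\le1/2$. Since $(2+3s)(2+s)\le4(1+s)^2$,
$$D=1+\frac{v^2}2\Big(1-Y^2\,\frac{2+s}{1+s}\Big)\ge1+\frac{v^2}{10}.$$

We first show that $T(\beta_*)\le\frac12\log D$. Note that
$$T(\beta_*)=Y\Big(\sqrt{\beta_*v}-\frac{1+\beta_*v}\pi\Big).$$
If $v\ge4/3$, the inequality $\sqrt y\le\frac1\pi+\frac\pi4y$ gives
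$$T(\beta_*)\le\beta_*X\Big(\frac\pi4-\frac1\pi\Big)<0.072<\frac12\log\frac{53}{45}\le\frac12\log D .$$
If $v\le4/3$, the inequality $\sqrt y\le\frac15+\frac54y$ gives
$$\sqrt{\beta_*v}-\frac{1+\beta_*v}{\pi}\le0.144v-0.118\le\frac{v^2}{22}\le\frac12\log\Big(1+\frac{v^2}{10}\Big).$$
The middle inequality holds because $0.144^2<4(0.118)/22$. The last holds at $v=0$ and $v=4/3$, and in between by concavity in $v^2$. Since $Y\le1$, the claim follows in both cases.

Now let $0.15\le\beta\le0.5$. Maximizing over $X$ gives
$$T'(\beta)=\frac12\sqrt{\frac{XY}\beta}-\frac X\pi\le\frac{\pi Y}{16\beta}\le\frac{0.14}\beta .$$
The function $\beta\,\Sigma'(1+\beta)=\beta\log\frac{1+\beta}{2\beta}$ is concave and exceeds $0.2$ at both endpoints. Hence $T'(\beta)\le0.7\,\Sigma'(1+\beta)$. Integrating from $\beta_*$ yields
$$T(\beta)\le\tfrac12\log D+0.7\,\Sigma(\alpha),$$
as required. □
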